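# An Exact Stability Characterization of Linear Regret for Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear time-varying systems with bounded adversarial disturbances, linear regret of a linear state feedback is known to lie between two classical notions of stability. We identify the notion to which it is equivalent. Suppose that the stage costs grow like an $s$-th power, $s\ge1$, and that the optimal cost in hindsight grows at most linearly. Then a linear state feedback has linear regret if and only if the $s$-th powers of its bounded input bounded state gains have bounded time averages. The reason is that a single random disturbance is nearly worst-case, in root mean square, at all times at once. The loss is at most $\sqrt{2\pi}\,n$ in state dimension $n$, and this order is optimal. For $s\ge2$ we also treat nonlinear, adaptive and randomized policies. Some causal policy attains linear regret if and only if some linear state feedback, designed offline, is stable in this averaged sense.

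## 1. Introduction

Online control algorithms are usually certified by their regret, the excess of their accumulated cost over that of a benchmark chosen in hindsight. Such guarantees exist for linear time-invariant (LTI) systems (Agarwal et al., 2019) and linear time-varying (LTV) systems (Gradu et al., 2020; Lin et al., 2021). Regret bounds a sum along each trajectory, whereas stability concerns the largest state reachable at each time. It is therefore unclear how much stability a regret bound contains.

Ho et al. (2021) observe that sublinear regret need not keep the stage costs bounded. Nonhoff and Müller (2022) relate bounded regret to asymptotic stability for noise-free nonlinear systems. The closest work to ours is Karapetyan et al. (2022), which considers LTV systems with bounded disturbances and linear state feedback. There, bounded input bounded state (BIBS) stability and summable transition matrices are shown to imply linear regret. Linear regret is shown to imply asymptotic stability, under stabilizability, invertibility and a condition excluding chaotic behaviour. Neither implication can be reversed in the LTV case, and adaptive policies are left open.

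This paper closes the gap and treats general causal policies. Let $\beta_t$ be the sum of the norms of the closed-loop maps from all past disturbances to the state and input at time $t$. We prove the following.

(a) For every LTV system of order $n$ and every linear state feedback, one random bounded disturbance produces a root mean square response of at least $\beta_t/(\sqrt{2\pi}\,n)$ at every time $t$. The factor cannot be reduced below $2n-3$.

(b) Suppose the costs have growth exponent $s\ge1$ and the benchmark has linear cost. A linear state feedback then has linear regret if and only if the time averages of $\beta_t^s$ are bounded. This implies exponential decay from each initial time. For $s=2$ it is equivalent to a quadratic Lyapunov inequality.

(c) Every causal policy with finite second moments can be replaced by one linear state feedback, designed offline, with the following property. For all horizons and all $s\ge2$, its sum of $\beta_t^s$ is at most $(\sqrt{2\pi}\,n)^s$ times the worst-case $s$-th power cost of the policy. For LTI systems and $s=2$, a constant gain satisfies the corresponding long-run bound.

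The main tool is a time-varying version of the comparison of peak and energy gains, proved for LTI systems by Boyd and Doyle (1987); see also Glover et al. (1988). For $n=1$ it is a weighted Hardy inequality (Muckenhoupt, 1972). The related bounds from time-varying balanced truncation (Lall and Beck, 2003; Sandberg and Rantzer, 2004) concern the energy gain and depend on how the Hankel singular values vary in time. Ours has no such dependence.

We also use the Gaussian rounding behind the $\pi/2$ theorem of Nesterov (1998), which Didier et al. (2022) applied to the regret of linear controllers, together with statistical linearization (Bussgang, 1952). For energy-bounded disturbances, the sufficiency of linear controllers is well understood (Başar and Bernhard, 1995; Sabag et al., 2021). For pointwise bounded disturbances, memory and nonlinearity can strictly improve the peak gain (Diaz-Bobillo and Dahleh, 1992; Stoorvogel, 1995). Our theorem for (c) limits this improvement to a factor $O(n)$ when the full state is measured.

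*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. We write $\|x\|_S^2=x^\top Sx$, and $\rho(\cdot)$ for the spectral radius.

## 2. Problem Setup

### 2.1 Preliminaries

The system is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t\ge0,\tag{1}$$
with $x_t,w_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The matrices need not be bounded or invertible. Put $z_t=(x_t,u_t)$, $d_0=x_0$ and $d_{t+1}=w_t$. The admissible disturbances form the set
$$\mathcal D=\{d=(d_k)_{k\ge0}:\ \|d_k\|\le1\text{ for all }k\}.$$
Other bounds on $x_0$ and $w_t$ only change constants. The accumulated cost is $J_T=\sum_{t=0}^Tc_t(z_t)$.

**Benchmark Controller:** Let $J_T^\star$ be the infimum of $J_T$ over all input sequences, with $d$ and the costs known in advance. The regret is $\mathcal R_T=J_T-J_T^\star$.

**Causal Policies:** A causal policy chooses $u_t$ as a measurable function of $d_0,\dots,d_t$ and a random seed. It may depend on the system matrices and the cost sequence in any way. This includes all adaptive algorithms that use present and past states. Expectations are over the seed, with $d$ fixed, unless stated otherwise. The policy has *finite second moments* if $\sup_{d\in\mathcal D}\mathbb E\|z_t\|^2<\infty$ for each $t$.

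**Linear Policies:** A linear state feedback $K=(K_t)$ applies $u_t=-K_tx_t$, with a fixed sequence of gains. Let
$$F_t=A_t-B_tK_t,\qquad \Phi(t,k)=F_{t-1}\cdots F_k,\qquad H_t=\begin{bmatrix}I\\-K_t\end{bmatrix},$$
with $\Phi(t,t)=I$. Then $z_t=\sum_{k=0}^tH_t\Phi(t,k)d_k$. The *BIBS gain at time $t$* is
$$\beta_t=\beta_t(K):=\sum_{k=0}^t\|H_t\Phi(t,k)\|.$$
Thus $\|z_t\|\le\beta_t$ on $\mathcal D$, and $\beta_t\ge\max\{1,\|K_t\|\}$.

Up to constants, the cost class and the definition of linear regret below are those of Karapetyan et al. (2022), with one common exponent.

**Assumption 2.1** (Stage Costs). Fix $s\ge1$ and $0<\underline M\le\overline M$. The admissible cost sequences are those with $\underline M\|x\|^s\le c_t(z)\le\overline M\|z\|^s$ for all $t$ and $z=(x,u)$.

**Definition 2.2** (Linear Regret). A policy has linear regret if there is a constant $C$ such that $\mathbb E\mathcal R_T\le C(T+1)$ for all $T$, all $d\in\mathcal D$ and all admissible costs.

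**Definition 2.3** (Mean BIBS Stability). A linear state feedback is mean BIBS stable, with exponent $s$ and constant $\gamma$, if
$$\frac1{T+1}\sum_{t=0}^T\beta_t^s\le\gamma^s\qquad\text{for all }T\ge0.\tag{2}$$

**Assumption 2.4** (Benchmark). For the costs $c_t(z)=\|z\|^s$, we have $\sup_{d\in\mathcal D}J_T^\star=O(T)$.

Assumption 2.4 is necessary for any feedback to satisfy (2). It holds whenever (1) is uniformly exponentially stabilizable with bounded gains, but it is strictly weaker. For example, take $n=m=1$, $A_t=2$, $B_0=1$ and $B_t=0$ for $t\ge1$. This system is not stabilizable. Yet the benchmark can choose $u_0$ so that $x_t=-\sum_{j\ge t}2^{t-j-1}w_j$ for $t\ge1$, which is bounded.

### 2.2 Relation to Exponential Stability

The gains $\beta_t$ control the unforced system. The argument adapts a classical one for bounded gains (Coppel, 1965).

**Lemma 2.5.** For every linear state feedback and all $k\le t$,
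$$\|\Phi(t,k)\|\le\|H_t\Phi(t,k)\|\le\beta_t\prod_{j=k+1}^t\Big(1-\frac1{\beta_j}\Big).\tag{3}$$
If (2) holds, then
$$\|H_t\Phi(t,k)\|\le\gamma(t+1)^{1/s}\exp\Big(-\frac{(t-k)^{1+1/s}}{\gamma(t+1)^{1/s}}\Big).\tag{4}$$

*Proof.* Assume $\Phi(t,k)\ne0$, since otherwise there is nothing to prove. Then $\phi_j:=\|\Phi(j,k)\|>0$ for $k\le j\le t$. Put $\sigma_j=\sum_{i=k}^j1/\phi_i$. Since $\|H_j\Phi(j,k)\|\le\|H_j\Phi(j,i)\|\phi_i$,
$$\phi_j\sigma_j\le\|H_j\Phi(j,k)\|\,\sigma_j\le\beta_j .$$
Hence $\sigma_{j-1}=\sigma_j-1/\phi_j\le(1-1/\beta_j)\sigma_j$ for $j>k$. Together with $\sigma_k=1$, this gives (3).

Under (2) we have $\beta_t\le\gamma(t+1)^{1/s}$. For $t>k$, convexity of $y\mapsto y^{-1/s}$ gives
$$\sum_{j=k+1}^t\frac1{\beta_j}\ge(t-k)\Big(\frac{\gamma^s(t+1)}{t-k}\Big)^{-1/s}.$$
Now (4) follows from (3) and $1-y\le e^{-y}$. ∎

In particular, (2) implies $\limsup_{t\to\infty}\|\Phi(t,k)\|^{1/t}\le e^{-1/\gamma}$ for every $k$, and hence asymptotic stability.

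## 3. Main Results

We begin with a scalar example that shows why a time average is needed.

**Example 3.1.** Let $n=m=1$, $B_t=1$, $K_t=0$ and $0<\alpha<1$. Set $A_t=1$ in the windows $2^j\le t<2^j+2^{\alpha j}$, $j\ge1$, and $A_t=1/2$ otherwise. Assumption 2.4 holds. The disturbance $d\equiv1$ is worst at all times and gives $x_t=\beta_t$.

Inside a window, $\beta_t$ increases by one per step. Outside the windows, $\beta_t-2$ is halved at each step. The sum of $\beta_t^s$ over $2^j\le t<2^{j+1}$ therefore has order $2^j+2^{\alpha(s+1)j}$, and regret is linear exactly when $\alpha\le1/(s+1)$.

For every $\alpha$, however, $\Phi(t,0)$ decays exponentially and BIBS stability fails. Neither classical notion detects the threshold. Independent random signs do not detect it either: for $s=2$ they produce linear expected cost up to $\alpha=1/2$.

For $n>1$, the disturbances that are worst for different times conflict with each other. We show that this conflict costs a factor depending only on $n$.

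### 3.1 Linear Time-Varying Systems

The first lemma bounds the matrix of block norms of a causal operator by its Hankel blocks.

**Lemma 3.2.** Let $G=(G_{tk})_{0\le k\le t\le T}$ be block lower triangular. For $k\le t$, let $N_{t,k}$ be the nuclear norm of the submatrix with block rows $t,\dots,T$ and block columns $0,\dots,k$. Put $N=\max_tN_{t,t}$. Then, for all $g_k\ge0$,
$$\sum_{t=0}^T\Big(\sum_{k=0}^t\|G_{tk}\|g_k\Big)^2\le4N^2\sum_{k=0}^Tg_k^2.\tag{5}$$
Consequently, let $a_t\ge0$ and $\lambda_k>0$, and suppose that a linear state feedback satisfies
$$\sum_{t=0}^Ta_t\|z_t\|^2\le\sum_{k=0}^T\lambda_k\|d_k\|^2\quad\text{for all }d_0,\dots,d_T\in\mathbb R^n.\tag{6}$$
Then
$$\sum_{t=0}^Ta_t\beta_t^2\le4n^2\sum_{k=0}^T\lambda_k.\tag{7}$$

*Proof.* Set $N_{t,-1}=N_{T+1,k}=0$, and define
$$p_{tk}=N_{t,k}-N_{t,k-1},\qquad q_{tk}=N_{t,k}-N_{t+1,k}.$$
Fix $k\le t$. By the singular value decomposition, the submatrix defining $N_{t,k}$ equals $XY^\top$ with $\|X\|_F^2=\|Y\|_F^2=N_{t,k}$. Let $X_1$ consist of the rows of $X$ belonging to block row $t$. Let $Y_1$ consist of the rows of $Y$ belonging to block column $k$. Then $G_{tk}=X_1Y_1^\top$.

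Delete $X_1$ from $X$ and use $\|UV^\top\|_*\le\frac12(\|U\|_F^2+\|V\|_F^2)$. This gives
$$N_{t+1,k}\le N_{t,k}-\tfrac12\|X_1\|_F^2 ,$$
that is, $\|X_1\|_F^2\le2q_{tk}$. In the same way $\|Y_1\|_F^2\le2p_{tk}$. Thus $p_{tk},q_{tk}\ge0$ and
$$\|G_{tk}\|\le2\sqrt{p_{tk}q_{tk}}.$$
The differences telescope:
$$\sum_{k=0}^tp_{tk}=N_{t,t}\le N,\qquad\sum_{t=k}^Tq_{tk}=N_{k,k}\le N.$$
By the Cauchy–Schwarz inequality, $(\sum_k\|G_{tk}\|g_k)^2\le4N\sum_kq_{tk}g_k^2$. Summing over $t$ proves (5).

For (7), take $G_{tk}=\sqrt{a_t/\lambda_k}\,H_t\Phi(t,k)$. Condition (6) says that $\|G\|\le1$. For $k\le\tau\le t$ we have $\Phi(t,k)=\Phi(t,\tau)\Phi(\tau,k)$, so the submatrix defining $N_{\tau,\tau}$ has rank at most $n$. Hence $N\le n$. Apply (5) with $g_k=\sqrt{\lambda_k}$. ∎

The second lemma produces the multipliers $\lambda_k$. We state it for arbitrary causal policies.

Fix $T$, and stack $d_0,\dots,d_T$ and $z_0,\dots,z_T$. Let $\mathcal L$ be the affine set of block lower triangular matrices $L$ such that $z=Ld$ satisfies (1), with $x_0=d_0$, for every $d$. Write $D_a=\operatorname{diag}(a_tI_{n+m})$ and $\Lambda=\operatorname{diag}(\lambda_kI_n)$. Call the pair $(a,\lambda)$ *feasible* if
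$$L^\top D_aL\prec\Lambda\quad\text{for some }L\in\mathcal L.\tag{8}$$
The map $L\mapsto L^\top D_aL$ is matrix convex. For fixed $a\ge0$, the feasible $\lambda$ therefore form a convex set.

**Lemma 3.3.** Consider a causal policy with finite second moments, weights $a_t\ge0$, and a number
$$V>\frac\pi2J,\qquad J:=\sup_{d\in\mathcal D}\sum_{t=0}^Ta_t\,\mathbb E\|z_t\|^2 .$$
Then there are $\lambda_k>0$ with $\sum_k\lambda_k<V$ such that $(a,\lambda)$ is feasible. If the policy is a linear state feedback, then $L$ in (8) can be taken to be its own closed-loop map.

*Proof.* *Step 1: a bounded disturbance with prescribed correlations.* Let $\Sigma\succ0$ be a matrix of size $n(T+1)$ whose $n\times n$ diagonal blocks satisfy $\operatorname{tr}\Sigma_{kk}\le1$. Write $\Sigma=RR^\top$, with $R$ lower triangular, and let $R_k$ be its $k$-th block row. Let $\xi=(\xi_0,\dots,\xi_T)$ be standard Gaussian and independent of the seed.

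Diagonalize $\Sigma_{kk}=\sum_i\sigma_{ki}^2v_{ki}v_{ki}^\top$, with orthonormal $v_{ki}$ and $\sigma_{ki}>0$, and set
$$d_k=\sum_{i=1}^n\sigma_{ki}\,v_{ki}\operatorname{sign}(v_{ki}^\top R_k\xi).$$
Then $\|d_k\|^2=\operatorname{tr}\Sigma_{kk}\le1$, and $d_k$ depends only on $\xi_0,\dots,\xi_k$. In this step and the next, expectations also include $\xi$.

Put $c=\sqrt{2/\pi}$. For $b\ne0$ we have $\mathbb E[\operatorname{sign}(b^\top\xi)\xi^\top]=c\,b^\top/\|b\|$. Since $\|R_k^\top v_{ki}\|=\sigma_{ki}$, it follows that
$$\mathbb E[d\xi^\top]=cR.\tag{9}$$

*Step 2: linearization.* Run the policy on this disturbance and define
$$Z=\mathbb E[z\xi^\top],\qquad L=c^{-1}ZR^{-1}.$$
By causality, $z_t$ is independent of $\xi_j$ for $j>t$. Hence $Z$ and $L$ are block lower triangular. Multiply (1) and $x_0=d_0$ by $\xi^\top$, take expectations and use (9). This shows that $L\in\mathcal L$. For a linear state feedback, (9) also shows that $L$ is its own closed-loop map.

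The coordinates of $\xi$ are orthonormal in $L^2$. Bessel's inequality thus gives $\|Z_t\|_F^2\le\mathbb E\|z_t\|^2$ for each block row $Z_t$. Therefore
$$\operatorname{tr}(L^\top D_aL\Sigma)=c^{-2}\sum_ta_t\|Z_t\|_F^2\le\frac\pi2J.\tag{10}$$

*Step 3: separation.* Let $\mathcal L'=\mathcal L$ in general. For a linear state feedback, let $\mathcal L'$ consist of its closed-loop map alone. Let $\mathcal O$ be the set of symmetric matrices $M$ such that $M\succ L^\top D_aL-\Lambda$ for some $L\in\mathcal L'$ and some positive $\lambda$ with $\sum_k\lambda_k<V$. This set is nonempty, open and convex. We must show that $0\in\mathcal O$.

Suppose not. Then there is a symmetric $\Sigma_0\ne0$ with $\operatorname{tr}(\Sigma_0M)\ge0$ on $\mathcal O$. Adding a positive semidefinite matrix preserves membership in $\mathcal O$, so $\Sigma_0\succeq0$. Normalize it so that $\max_k\operatorname{tr}(\Sigma_0)_{kk}=1$. Taking the supremum over $\lambda$ gives
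$$\operatorname{tr}(L^\top D_aL\Sigma_0)\ge V\quad\text{for all }L\in\mathcal L'.$$
Apply Steps 1 and 2 to $\Sigma=(1-\delta)\Sigma_0+\delta I/n$. By (10), $(1-\delta)V\le\pi J/2$, which is false for small $\delta>0$. ∎

Together, the two lemmas allow the maximum over disturbances to be exchanged with the sum over time.

**Theorem 3.4.** For every system (1) and every linear state feedback, there is a probability measure $\nu$ on $\mathcal D$ such that
$$\int\|z_t\|^2\,d\nu\ge\frac{\beta_t^2}{2\pi n^2}\qquad\text{for all }t\ge0.\tag{11}$$
Moreover, for all $s\ge1$, $T\ge0$ and $a_t\ge0$, with $\Gamma=(2\pi n^2)^{\max\{1,s/2\}}$,
$$\frac1\Gamma\sum_{t=0}^Ta_t\beta_t^s\le\int\sum_{t=0}^Ta_t\|z_t\|^s\,d\nu\le\max_{d\in\mathcal D}\sum_{t=0}^Ta_t\|z_t\|^s\le\sum_{t=0}^Ta_t\beta_t^s.\tag{12}$$

*Proof.* Fix $T$. Combine Lemma 3.3 with (7) and let $V\downarrow\pi J/2$. This gives
$$\sum_{t=0}^Ta_t\beta_t^2\le2\pi n^2\max_{d\in\mathcal D}\sum_{t=0}^Ta_t\|z_t\|^2\quad\text{for all }a\ge0.$$
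Let $\mathcal C$ be the convex hull of the vectors $(\|z_t\|^2)_{t\le T}$, $d\in\mathcal D$. It is compact. By the last inequality, no hyperplane strictly separates $(\beta_t^2/(2\pi n^2))_{t\le T}$ from the closed convex set $\mathcal C-[0,\infty)^{T+1}$. The vector thus belongs to that set, so some probability measure $\nu_T$ satisfies (11) for $t\le T$.

In the product topology, $\mathcal D$ is compact and metrizable, and each $z_t$ is continuous. Any weak limit point $\nu$ of $(\nu_T)$ therefore satisfies (11) for all $t$.

For $s\ge2$, the first inequality in (12) follows from (11) and Jensen's inequality. For $s<2$, it follows from $\|z_t\|^s\ge\beta_t^{s-2}\|z_t\|^2$. The other two inequalities are immediate. ∎

We can now characterize linear regret.

**Theorem 3.5.** Let Assumptions 2.1 and 2.4 hold. For a linear state feedback, the following are equivalent.

(i) It has linear regret.

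(ii) For each $d\in\mathcal D$ and each admissible cost sequence, $\mathcal R_T=O(T)$, with a constant that may depend on both.

(iii) It is mean BIBS stable with exponent $s$.

For $s=2$, they are also equivalent to the following.

(iv) There are matrices $S_t\succeq0$ and numbers $\lambda_t>0$, with $\sum_{t\le T}\lambda_t=O(T)$, such that for all $t,x,w$,
$$\|F_tx+w\|_{S_{t+1}}^2-\|x\|_{S_t}^2\le-\|H_tx\|^2+\lambda_{t+1}\|w\|^2.\tag{13}$$

Each of these conditions implies the decay estimate (4) for some $\gamma$.

*Proof.* If (iii) holds, then $\mathcal R_T\le J_T\le\overline M\gamma^s(T+1)$, which is (i). Clearly (i) implies (ii).

Assume (ii) and take $c_t(z)=\overline M\|z\|^s$. By Assumption 2.4, $\sum_{t\le T}\|z_t\|^s=O(T)$ for each $d$. If (iii) fails, choose $T_j\to\infty$ along which the averages in (2) tend to infinity. The ratios
$$Y_j(d)=\frac{\sum_{t\le T_j}\|z_t\|^s}{\sum_{t\le T_j}\beta_t^s}\in[0,1]$$
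then tend to zero for every $d$. By dominated convergence $\int Y_j\,d\nu\to0$, which contradicts (12). Thus (iii) holds, and Lemma 2.5 gives (4).

Now let $s=2$. Summing (13) along a trajectory shows that (iv) implies (i). Conversely, assume (iii) and define
$$\lambda_k=\sum_{t\ge k}\beta_t\|H_t\Phi(t,k)\|.$$
If $k\le T$ and $t>2T$, then $t-k\ge(t+1)/2$. Splitting the sum at $t=2T$ and using (4), we obtain
$$\sum_{k\le T}\lambda_k\le\sum_{t\le2T}\beta_t^2+(T+1)\sum_{t>2T}\gamma^2(t+1)e^{-(t+1)/(3\gamma)}=O(T).$$
The Cauchy–Schwarz inequality gives $\|z_t\|^2\le\beta_t\sum_k\|H_t\Phi(t,k)\|\|d_k\|^2$. Hence (6) holds with $a_t=1$ for every $T$.

For trajectories starting from $x_t=x$, put
$$U_{t,T}(x)=\sup_{d_{t+1},\dots,d_T\in\mathbb R^n}\Big(\sum_{j=t}^T\|z_j\|^2-\sum_{k=t+1}^T\lambda_k\|d_k\|^2\Big).$$
Applying (6) with $d_0=\dots=d_{t-1}=0$ and $d_t=x$ gives $0\le U_{t,T}(x)\le\lambda_t\|x\|^2$. A finite partial supremum of a quadratic form is a quadratic form. Also, $U_{t,T}$ is nondecreasing in $T$, as one sees by taking $d_{T+1}=0$. It therefore converges to a form $\|x\|_{S_t}^2$. Passing to the limit in
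$$U_{t,T}(x)\ge\|H_tx\|^2-\lambda_{t+1}\|w\|^2+U_{t+1,T}(F_tx+w)$$
proves (13). ∎

**Remark 3.1.** If the gains $K_t$ are bounded, then $\|z_t\|$ and $\|x_t\|$ are comparable. It then suffices to require (i) or (ii) for any one admissible cost sequence. The proof also applies to any other benchmark whose cost is nonnegative and uniformly $O(T)$, so it covers policy regret against such benchmarks.

### 3.2 Nonlinear and Adaptive Policies

A nonlinear policy with linear regret need not itself be stable in the mean. Take $x_{t+1}=u_t+w_t$ and $s=2$. Apply $u_t=t^{1/4}$ at the first time that $x_t\ne0$, and $u_t=0$ at all other times. The cost is $O(T)$ uniformly in $d$, but $\sup_d|x_{t+1}|\ge t^{1/4}$ for every $t$.

What such a regret bound does certify is the existence of a stable linear feedback with comparable cost. To prove this, we first remove the memory from (8), using the standard dynamic game recursion (Başar and Bernhard, 1995).

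**Lemma 3.6.** On the set of feasible pairs $(a,\lambda)$ with all $a_t>0$, there is a continuous map $(a,\lambda)\mapsto(K_0,\dots,K_T)$ such that the resulting linear state feedback satisfies (6).

*Proof.* Set $S_T=a_TI$ and $K_T=0$. Whenever $0\prec S_{t+1}\prec\lambda_{t+1}I$, put $\tilde S_{t+1}=(S_{t+1}^{-1}-\lambda_{t+1}^{-1}I)^{-1}$. Then
$$\|y\|^2_{\tilde S_{t+1}}=\max_{w\in\mathbb R^n}\big(\|y+w\|^2_{S_{t+1}}-\lambda_{t+1}\|w\|^2\big).\tag{14}$$
Define $S_t\succeq a_tI$ by
$$\|x\|_{S_t}^2=\min_u\big(a_t\|x\|^2+a_t\|u\|^2+\|A_tx+B_tu\|^2_{\tilde S_{t+1}}\big).\tag{15}$$
The minimizer is $u=-K_tx$, where $K_t=(a_tI+B_t^\top\tilde S_{t+1}B_t)^{-1}B_t^\top\tilde S_{t+1}A_t$.

We show by backward induction that $S_t\prec\lambda_tI$, so that the recursion never stops. Assume this for all indices larger than $t$, and let $L$ satisfy (8). Take $d_0=\dots=d_{t-1}=0$ and $d_t=v\ne0$. Under $z=Ld$ we have $x_t=v$.

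For $j=t,\dots,T-1$, the input $u_j$ is determined by $d_0,\dots,d_j$. We may therefore choose $d_{j+1}$ as the maximizer in (14) for $y=A_jx_j+B_ju_j$. By (15),
$$\|x_j\|^2_{S_j}\le a_j\|z_j\|^2+\|x_{j+1}\|^2_{S_{j+1}}-\lambda_{j+1}\|d_{j+1}\|^2 .$$
Sum over $j$, and use $\|x_T\|^2_{S_T}\le a_T\|z_T\|^2$ and (8). This gives $\|v\|^2_{S_t}<\lambda_t\|v\|^2$, as required.

The formulas above are continuous in $(a,\lambda)$. Under the feedback $K$, (14) and (15) give, for every disturbance and $t<T$,
$$a_t\|z_t\|^2+\|x_{t+1}\|^2_{S_{t+1}}\le\|x_t\|^2_{S_t}+\lambda_{t+1}\|d_{t+1}\|^2 .$$
Summing, with $a_T\|z_T\|^2=\|x_T\|_{S_T}^2$ and $S_0\prec\lambda_0I$, proves (6). ∎

This feedback depends on the weights $a$. To obtain one feedback for all weights and horizons, we use the fixed-point argument for the existence of market equilibria (Debreu, 1959), with the weights in the role of prices.

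**Theorem 3.7.** Consider any system (1) and any causal policy with finite second moments, and let $z_t$ be its trajectory. If the policy uses the costs, fix a cost sequence. There is a single linear state feedback $K$ such that, for all $T\ge0$, $s\ge2$ and $a_t\ge0$,
$$\sum_{t=0}^Ta_t\,\beta_t(K)^s\le(\sqrt{2\pi}\,n)^s\,\sup_{d\in\mathcal D}\sum_{t=0}^Ta_t\,\mathbb E\|z_t\|^s.\tag{16}$$

*Proof.* Fix $T$ and $\varepsilon>0$. Let $\mathcal C$ be the closed convex hull of the vectors $(\mathbb E\|z_t\|^2)_{t\le T}$, $d\in\mathcal D$. It is compact. Let $\Delta$ be the probability simplex in $\mathbb R^{T+1}$, and put $a(p)=p+\varepsilon\mathbf 1$ for $p\in\Delta$.

*Step 1: a continuous family of feedbacks.* Call $(\lambda,r)$ *good for $p$* if $r\in\mathcal C$, the pair $(a(p),\lambda)$ is feasible, and
$$\sum_k\lambda_k<\frac\pi2\langle a(p),r\rangle+\varepsilon .$$
A good pair exists by Lemma 3.3, with $r$ maximizing $\langle a(p),\cdot\rangle$ over $\mathcal C$. The good pairs for a fixed $p$ form a convex set. Since the inequalities are strict, a pair that is good for $p$ is good on a neighbourhood of $p$.

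Cover $\Delta$ by finitely many such neighbourhoods and combine their pairs with a partition of unity. This gives a continuous choice $(\lambda(p),r(p))$ of good pairs. Let $K(p)$ be the feedback of Lemma 3.6 for $(a(p),\lambda(p))$. It is continuous in $p$.

*Step 2: a fixed point.* Define the continuous functions
$$e_t(p)=\beta_t(K(p))^2-2\pi n^2r_t(p).$$
By (7), $\langle a(p),e(p)\rangle\le4n^2\varepsilon$. Hence
$$\langle p,e(p)\rangle\le4n^2\varepsilon+2\pi n^2\varepsilon\sum_tr_t(p)\le C'\varepsilon,$$
where $C'$ does not depend on $p$ or $\varepsilon$.

By Brouwer's theorem, some $p\in\Delta$ equals the Euclidean projection of $p+e(p)$ onto $\Delta$. At this point, $\langle p'-p,e(p)\rangle\le0$ for all $p'\in\Delta$. Taking the vertices for $p'$ gives $e_t(p)\le C'\varepsilon$ for every $t\le T$.

*Step 3: limits.* Since $\|K_t\|\le\beta_t(K)$, the gains just obtained stay bounded as $\varepsilon\downarrow0$. Along a subsequence we get gains $K_0,\dots,K_T$ and a point $r\in\mathcal C$ with
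$$\beta_t(K)^2\le2\pi n^2r_t,\qquad t\le T.$$
For any $a\ge0$ and $s\ge2$, the function $r\mapsto\sum_ta_tr_t^{s/2}$ is continuous and convex. Therefore
$$\sum_ta_tr_t^{s/2}\le\sup_d\sum_ta_t(\mathbb E\|z_t\|^2)^{s/2}\le\sup_d\sum_ta_t\mathbb E\|z_t\|^s .$$
This proves (16) for the horizon $T$, for all $a$ and $s$.

Finally, consider the infinite gain sequences with $\|K_t\|^2\le2\pi n^2\sup_d\mathbb E\|z_t\|^2$ for all $t$. They form a compact set in the product topology. Let $\mathcal K_T$ be the subset satisfying (16) at horizon $T$ for all $a$ and $s$. It is closed. It is nonempty, since the gains above can be extended by zeros. Setting $a_{T+1}=0$ shows that $\mathcal K_{T+1}\subset\mathcal K_T$. The intersection of these sets is therefore nonempty, and any of its elements has the required property. ∎

**Corollary 3.8.** Let Assumptions 2.1 and 2.4 hold with $s\ge2$. The following are equivalent.

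(i) Some causal policy has linear regret.

(ii) Some linear state feedback has linear regret.

(iii) Some linear state feedback is mean BIBS stable with exponent $s$.

*Proof.* Assume (i) and run the policy with $c_t(z)=\overline M\|z\|^s$. By Assumption 2.4, $\sup_d\sum_{t\le T}\mathbb E\|z_t\|^s=O(T)$. In particular, the policy has finite second moments. Theorem 3.7 with $a_t=1$ gives (iii). Theorem 3.5 shows that (iii) implies (ii), and (ii) implies (i) trivially. ∎

**Remark 3.2.** Putting all the weight in (16) on one time gives
$$\beta_t(K)\le\sqrt{2\pi}\,n\,\sup_{d\in\mathcal D}(\mathbb E\|z_t\|^2)^{1/2}\quad\text{for every }t.$$
Thus, if any causal policy keeps $\|z_t\|\le\gamma$ for all $t$ and $d$, then a memoryless linear feedback keeps $\|z_t\|\le\sqrt{2\pi}\,n\gamma$. By (3), this feedback is uniformly exponentially stabilizing. No assumption on $(A_t,B_t)$ is needed.

### 3.3 Linear Time-Invariant Systems

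When $A_t=A$ and $B_t=B$, the gain can be taken constant, and a guarantee at one horizon is enough. For a constant gain, write $\beta_\infty=\sum_{j\ge0}\|HF^j\|$, the increasing limit of $\beta_t$.

**Theorem 3.9.** Let (1) be time-invariant. Suppose that a causal policy satisfies, at some horizon $T\ge1$,
$$J:=\sup_{d\in\mathcal D}\sum_{t=0}^T\mathbb E\|z_t\|^2<\frac2\pi T^2 .$$
Then there is a constant gain $K$ with
$$\beta_\infty^2\le\frac{2\pi n^2\,J/T}{1-\pi J/(2T^2)},\qquad\rho(A-BK)\le1-\frac1{\beta_\infty}.$$
If $J\le C_0+C_wT$ at all horizons, then some constant gain has $\beta_\infty^2\le2\pi n^2C_w$.

*Proof.* Choose $V$ with $\pi J/2<V<T^2$. Apply Lemmas 3.3 and 3.6, which involve only times up to $T$, with $a_t=1$. Put $P_t=S_t^{-1}$, so that $P_T=I$. For a gain $K$, let $M(K)$ be the matrix obtained by stacking $H$ on top of $F=A-BK$. It is affine in $K$.

By (15), $H_t^\top H_t+F_t^\top\tilde S_{t+1}F_t=P_t^{-1}$. For positive definite $W$ and $P$, the inequalities $M^\top W^{-1}M\preceq P^{-1}$ and $MPM^\top\preceq W$ are equivalent. Hence
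$$M(K_t)P_tM(K_t)^\top\preceq\operatorname{diag}\big(I,\ P_{t+1}-\lambda_{t+1}^{-1}I\big),\qquad t<T.\tag{17}$$
Define
$$P=\frac1T\sum_{t<T}P_t,\qquad K=\Big(\frac1T\sum_{t<T}K_tP_t\Big)P^{-1},\qquad\eta=\frac TV-\frac1T>0 .$$
Since $\frac1T\sum_{t=1}^T\lambda_t^{-1}\ge T/V$ and $P_T-P_0\preceq I$,
$$0\prec\frac1T\sum_{t<T}\big(P_{t+1}-\lambda_{t+1}^{-1}I\big)\preceq P-\eta I .$$
The map $(Y,P)\mapsto YP^{-1}Y^\top$ is jointly matrix convex, and the average of $M(K_t)P_t$ is $M(K)P$. Averaging (17) therefore gives $M(K)PM(K)^\top\preceq\operatorname{diag}(I,P-\eta I)$. Equivalently,
$$H^\top H+F^\top(P-\eta I)^{-1}F\preceq P^{-1},\qquad\text{where }P^{-1}\prec\eta^{-1}I.$$
By (14), inequality (13) holds with $S_t=P^{-1}$ and $\lambda_t=1/\eta$. Summing it shows that (6) holds at every horizon, with $a_t=1$ and $\lambda_k=1/\eta$. Divide (7) by the horizon and pass to the limit to get
$$\beta_\infty^2\le\frac{4n^2}\eta=\frac{4n^2V/T}{1-V/T^2}.$$

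The function $K\mapsto\beta_\infty(K)$ is lower semicontinuous and at least $\|K\|$, so it attains its minimum. Letting $V\downarrow\pi J/2$ proves the first bound for the minimizer. Letting $T\to\infty$ proves the last statement. The bound on the spectral radius follows from $\sum_j\rho(F)^j\le\beta_\infty$. ∎

## 4. An Extremal Example

We show that, for $n\ge3$, the constant $2\pi n^2$ in (11) cannot be replaced by any number smaller than $(2n-3)^2$. The construction uses all-pass filters with widely separated time scales, the classical extremal systems for the comparison of peak and energy gains (cf. Boyd and Doyle, 1987).

For $0<r<1$, the function $b_r(\zeta)=(\zeta-r)/(1-r\zeta)$ has modulus one on the unit circle, and $b_r(1)=1$. Its coefficient sequence is $-r\delta_0+v_r$, where $\delta_0$ is the unit impulse, $v_r(0)=0$, and $v_r(j)=(1-r^2)r^{j-1}$ for $j\ge1$.

As $r\uparrow1$, we have $\|v_r\|_{\ell_1}\to2$ and $v_r\to0$ pointwise. Every fixed shift of $v_r$ differs from $v_r$ by $o(1)$ in $\ell_1$. For $h\in\ell_1$ with $\sum_jh_j=1$, it follows that $\|h*v_r-v_r\|_{\ell_1}\to0$, and hence
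$$\|h*(-r\delta_0+v_r)\|_{\ell_1}\to\|h\|_{\ell_1}+2 .$$
Starting from $\delta_0$ and repeating this $n-2$ times gives a stable all-pass filter of order $n-2$. Its impulse response $h$ has $\ell_1$ norm arbitrarily close to $2n-3$.

Choose a stable realization $h_j=c^\top A_0^{j-1}b$, $j\ge1$, of order $n-2$. Take $B=0$, $K=0$ and
$$A=\begin{bmatrix}0&0&0\\ \omega b&A_0&0\\ \omega^2h_0&\omega c^\top&0\end{bmatrix}\in\mathbb R^{n\times n}.$$
For $j\ge1$, the lower left entry of $A^j$ is $\omega^2h_{j-1}$. The absolute values of all other entries, summed over $j\ge0$, total $O(\omega)$ as $\omega\to\infty$. Thus $\beta_\infty=\omega^2\|h\|_{\ell_1}+O(\omega)$, while the energy gain from $d$ to $z$ is at most $\omega^2+O(\omega)$. Therefore
$$\liminf_{T\to\infty}\frac{\sum_{t\le T}\beta_t^2}{\max_{d\in\mathcal D}\sum_{t\le T}\|z_t\|^2}\ge\|h\|_{\ell_1}^2-O(1/\omega).$$
This proves the claim. Since $B=0$, no other feedback has smaller gains $\beta_t$. The same lower bound therefore applies to the constant in (16) for $s=2$, and to the last statement of Theorem 3.9.

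## 5. Conclusions

For costs of power growth and a benchmark with linear cost, linear regret of a linear state feedback is equivalent to mean BIBS stability. The equivalence is quantitative, and for quadratic growth its constant is optimal up to a factor tending to $\pi/2$ as $n\to\infty$. For exponents $s\ge2$, a linear regret bound for any causal policy certifies that a linear state feedback with this stability property exists.

Two questions remain open. The feedback of Theorem 3.7 may depend on the entire sequence $(A_t,B_t)$, and we do not know when it can be chosen from past system matrices alone. We also have not settled Corollary 3.8 for $1\le s<2$.
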